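\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{array}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Tight Confusion-Matrix Bound on Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hled\'ik, Sokolowski and Tka\v{c}ik determined the least equivocation, and hence the greatest mutual information, compatible with a given joint distribution of a finitely valued signal and its maximum a posteriori decode. We give a short, self-contained proof of their theorem, including its tightness for every such distribution. The proof rests on one construction, borrowed from systematic sampling: generate the signal from a uniform random number, and reveal that number modulo the largest probability. Applied to the posteriors of an arbitrary channel, the construction gives the inequality. Applied to the columns of the confusion matrix, it gives an explicit channel attaining equality.
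\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} errors of an optimal decoder limit how much information a channel output can carry about the signal. For a signal with finitely many values, Hled\'ik, Sokolowski and Tka\v{c}ik \cite{Hledik2019} found the exact limit in terms of the confusion matrix, that is, the joint distribution $p(x,\hat{x})$ of the signal and its maximum a posteriori (MAP) decode. Their theorem has two halves: an inequality, and the existence of a channel that attains it with any prescribed MAP confusion matrix.

Here we show that both halves follow from one elementary construction. The theorem is stated in Sec.~\ref{sec_statement} and proved in full in Sec.~\ref{sec_proof}. The only outside facts used are Jensen's inequality and that conditioning does not increase entropy. Sec.~\ref{sec_minimizers}, which the proof does not need, recovers the description of the minimizing channels from the same argument.

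\subsection{Equivocation and the minimal probability of error}

Let $X$ be a signal in a finite set $\mathcal{X}$, let $Y$ be a channel output in any measurable space, and let $\hat{X}=g(Y)$ be the decode. As in \cite{Hledik2019}, the (measurable) decoder $g$ is called MAP if $g(y)\in\operatorname{argmax}_x p(x|y)$, with ties broken in any way. Logarithms are to base $2$.

Define $\phi^\ast$ on $[0,1)$ by
\begin{equation}
\phi^\ast(1-1/n)=\log n, \qquad n=1,2,3,\dots, \label{eq_phi}
\end{equation}
and by linear interpolation between consecutive points $1-1/n$. This function is convex, because it interpolates the convex function $-\log(1-\epsilon)$. Kovalevsky \cite{Kovalevsky1968}, Tebbe and Dwyer \cite{Tebbe1968}, and Feder and Merhav \cite{Feder1994} showed that the MAP error probability $\epsilon=\Pr(X\neq\hat{X})$ satisfies
\begin{equation}
H(X|Y)\geq\phi^\ast(\epsilon). \label{eq_kovalevsky}
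\end{equation}
Ho and Verd\'u \cite{Ho2010} treated countable alphabets. Sason and Verd\'u \cite{Sason2018} and Rioul \cite{Rioul2023} obtained versions for R\'enyi entropies by majorization.

The usual proof of \eqref{eq_kovalevsky} first identifies the distribution of least entropy with a given largest probability. It then finds the convex envelope of that least entropy, and finally averages over $y$. Applied to each decode separately, \eqref{eq_kovalevsky} yields the inequality of \cite{Hledik2019}, as observed there. This route does not produce a channel with a prescribed confusion matrix.

\subsection{Motivation: one construction for both halves}

The only earlier proof of tightness that we know is the minimization in \cite{Hledik2019}. It works with \emph{flat} distributions, meaning distributions uniform on a subset, whose size is called the \emph{length}. One update rule splits posteriors into flat ones. A second rule is iterated, moving probability between pairs of outputs until their lengths differ by at most one. Each rule must be shown to respect the constraints and lower the equivocation, and the iteration must terminate.

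We instead write down a minimizing channel directly. Its mere existence then implies the inequality, so neither the update rules nor \eqref{eq_kovalevsky} are needed.

The device itself is old. It is Madow's systematic sampling with unequal probabilities \cite{Madow1949}, and it appears in scheduling as McNaughton's wrap-around rule \cite{McNaughton1959}. In the theory of extractors it is used to write a distribution with all probabilities at most $1/K$, for an integer $K$, as a mixture of flat distributions of length $K$ \cite[Ch.~6]{Vadhan2012}. Bounding entropy from below through a mixture of flat distributions is also known. With level sets as the components, it is the first update rule of \cite{Hledik2019}, and the resulting bound goes back to Shannon \cite{Shannon1951}; see Li \cite{Li2025}. Our contribution is to use systematic sampling with the step equal to the largest probability. The components then share a most probable signal, and their average entropy is exactly the value given by $\phi^\ast$.

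\section{Statement of the bound} \label{sec_statement}

Throughout, $\hat{x}$ ranges over decodes with $p(\hat{x})>0$. We denote the normalized columns of the confusion matrix and their error probabilities by
\begin{equation*}
q_{\hat{x}}(x)=\Pr(X=x \mid \hat{X}=\hat{x}), \qquad \epsilon_{\hat{x}}=1-q_{\hat{x}}(\hat{x}).
\end{equation*}
The theorem of \cite{Hledik2019} consists of the following two statements.

\emph{Inequality.} For every signal $X$ with finitely many values, every output $Y$ and every MAP decoder,
\begin{equation}
H(X|Y)\geq\sum_{\hat{x}}p(\hat{x})\,\phi^\ast(\epsilon_{\hat{x}}), \label{eq_bound}
\end{equation}
or, in terms of mutual information,
\begin{equation}
I(X;Y)\leq H(X)-\sum_{\hat{x}}p(\hat{x})\,\phi^\ast(\epsilon_{\hat{x}}). \label{eq_bound_mi}
\end{equation}

\emph{Tightness.} Let $\mathcal{X}$ be finite, and let $p(x,\hat{x})$ be any distribution on $\mathcal{X}\times\mathcal{X}$ such that
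\begin{equation}
q_{\hat{x}}(\hat{x})\geq q_{\hat{x}}(x) \qquad \text{for all } x,\hat{x}. \label{eq_admissible}
\end{equation}
Then there are a channel with finitely many outputs and a MAP decoder that have confusion matrix $p(x,\hat{x})$ and attain equality in \eqref{eq_bound} and \eqref{eq_bound_mi}.

\subsection{Comments on the bound}

Every MAP confusion matrix satisfies \eqref{eq_admissible}, as one sees by averaging $\Pr(X=\hat{x}|Y=y)\geq\Pr(X=x|Y=y)$ over the outputs with $g(y)=\hat{x}$. Tightness therefore covers all matrices to which the inequality applies. The older bound \eqref{eq_kovalevsky} follows from \eqref{eq_bound} by convexity of $\phi^\ast$.

\subsection{Example calculation}

The idea of the proof is visible in a single column. Suppose that $q_1=(0.4,\,0.3,\,0.2,\,0.1)$, so that $\epsilon_1=0.6$. Represent this distribution by ten equally likely cells labeled $1,1,1,1,2,2,2,3,3,4$, and write them in rows of four:
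\begin{equation*}
\begin{array}{|c|c|c|c|}
\hline
1&1&1&1\\ \hline
2&2&2&3\\ \hline
3&4&\multicolumn{2}{c}{}\\ \cline{1-2}
\end{array}
\end{equation*}
Pick a cell at random. The signal is its label, and the output is the vertical stack that contains it. Each stack contains the label $1$ and repeats no label. Thus each posterior is flat, and $1$ is always a MAP decode. The stack has height $2$ with probability $0.4$ and height $3$ with probability $0.6$, so the equivocation is
\begin{equation*}
0.4\log2+0.6\log3=\phi^\ast\!\left(0.4\cdot\tfrac12+0.6\cdot\tfrac23\right)=\phi^\ast(\epsilon_1).
\end{equation*}

\section{Proof of the bound} \label{sec_proof}

We carry out this construction for an arbitrary distribution, and then use it twice.

\subsection*{Proposition 1: wrapping gives flat posteriors}

Let $q$ be a distribution on the finite set $\mathcal{X}$, let $a$ be a most probable element, and put $m=q(a)$. There are a random variable $X\sim q$ and a random set $S\subseteq\mathcal{X}$ containing $a$ such that, given $S$, the variable $X$ is uniform on $S$, and
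\begin{equation}
H(X|S)=\phi^\ast(1-m). \label{eq_wrap}
\end{equation}

\begin{IEEEproof}
Cut $[0,1)$ into intervals $I_x$ of lengths $q(x)$, closed on the left and open on the right, starting with $I_a=[0,m)$. Give the points of $I_x$ the label $x$. Draw $T$ uniformly from $[0,1)$, let $X$ be its label, and put $Z=T\bmod m$. Let $S=S(Z)$ be the set of labels of the points
\begin{equation*}
Z,\; Z+m,\; Z+2m,\;\dots
\end{equation*}
that lie in $[0,1)$. There are $k$ or $k+1$ such points, where $k=\lfloor1/m\rfloor$. One of them is $T$, and the first has label $a$. No two have the same label, since no interval is longer than $m$. Hence $X\in S$, $a\in S$ and $|S|\in\{k,k+1\}$.

For $x\in s$, reduction modulo $m$ maps the set of values of $T$ giving $(X,S)=(x,s)$ bijectively onto $\{z\in[0,m):S(z)=s\}$. This map is a piecewise translation, so it preserves length. Thus $\Pr(X=x,S=s)$ is the same for all $x\in s$, which means that $X$ is uniform on $S$ given $S$.

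In particular, $m=\Pr(X=a)=\E[1/|S|]$. Since $\phi^\ast$ is affine between $1-1/k$ and $1-1/(k+1)$, we get from \eqref{eq_phi}
\begin{equation*}
H(X|S)=\E\log|S|=\E\,\phi^\ast(1-1/|S|)=\phi^\ast(1-m),
\end{equation*}
as required.
\end{IEEEproof}

\subsection*{The inequality: wrapping each posterior}

Conditioning does not increase entropy, so \eqref{eq_wrap} shows that every distribution $q$ on $\mathcal{X}$ satisfies
\begin{equation}
H(q)\geq\phi^\ast\big(1-\max_x q(x)\big). \label{eq_pointwise}
\end{equation}
Now take any channel and any MAP decoder. The probability of error given $Y=y$ is $e(y)=1-\max_x p(x|y)$, so $\E[e(Y)\mid\hat{X}=\hat{x}]=\epsilon_{\hat{x}}$. Applying \eqref{eq_pointwise} to each posterior, and then Jensen's inequality given $\hat{X}$, we obtain
\begin{equation}
H(X|Y)\geq\E\,\phi^\ast(e(Y))\geq\sum_{\hat{x}}p(\hat{x})\,\phi^\ast(\epsilon_{\hat{x}}). \label{eq_chain}
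\end{equation}

\subsection*{Tightness: wrapping each column}

Let $p(x,\hat{x})$ satisfy \eqref{eq_admissible}. Draw $\hat{X}$ from $p(\hat{x})$. Given $\hat{X}=\hat{x}$, draw $(X,S)$ as in Proposition~1, with $q=q_{\hat{x}}$ and $a=\hat{x}$. Set
\begin{equation}
Y=(\hat{X},S), \qquad g(\hat{x},s)=\hat{x}, \label{eq_channel}
\end{equation}
and take the conditional distribution of $Y$ given $X$ as the channel. The pair $(X,g(Y))$ has distribution $p(x,\hat{x})$. The posterior at the output $(\hat{x},s)$ is uniform on $s$, which contains $\hat{x}$, so $g$ is a MAP decoder. Finally, by \eqref{eq_wrap},
\begin{equation*}
H(X|Y)=\sum_{\hat{x}}p(\hat{x})H(X|S,\hat{X}=\hat{x})=\sum_{\hat{x}}p(\hat{x})\,\phi^\ast(\epsilon_{\hat{x}}).
\end{equation*}
This completes the proof of the theorem. \hfill\IEEEQED

\section{Channels that minimize equivocation} \label{sec_minimizers}

The minimization in \cite{Hledik2019} also describes the posteriors of the optimal channels. This description is the equality case of \eqref{eq_chain}.

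\subsection*{Proposition 2: flat posteriors of at most two lengths}

Put $r_{\hat{x}}=1/(1-\epsilon_{\hat{x}})$. Under the assumptions of \eqref{eq_bound}, equality holds if and only if, for almost every $y$, the posterior $p(x|y)$ is flat with length $\lfloor r_{g(y)}\rfloor$ or $\lceil r_{g(y)}\rceil$.

\begin{IEEEproof}
Equality in \eqref{eq_pointwise} means that $X$ and $S$ in Proposition~1 are independent, which forces $q$ to be flat. Conversely, every flat $q$ gives equality, by \eqref{eq_phi}. So the first step of \eqref{eq_chain} is an equality exactly when almost every posterior is flat. In that case $e(y)=1-1/n(y)$, where $n(y)$ is the length.

The slopes of successive pieces of $\phi^\ast$ increase strictly, because $-\log(1-\epsilon)$ is strictly convex. Hence $\phi^\ast$ has a supporting line at $\epsilon_{\hat{x}}$ that meets its graph precisely over the interval
\begin{equation*}
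\big[\,1-1/\lfloor r_{\hat{x}}\rfloor,\; 1-1/\lceil r_{\hat{x}}\rceil\,\big],
\end{equation*}
which is a single point if $r_{\hat{x}}$ is an integer. Given $\hat{X}=\hat{x}$, Jensen's inequality is an equality exactly when $e(Y)$ lies in this interval almost surely. For flat posteriors, this says that $n(Y)\in\{\lfloor r_{\hat{x}}\rfloor,\lceil r_{\hat{x}}\rceil\}$.
\end{IEEEproof}

\section{Discussion}

We have derived the bound of \cite{Hledik2019} and its tightness from the single identity \eqref{eq_wrap}. The argument involves no iteration, majorization or search for an extremal distribution, and it treats discrete and continuous outputs together. It also explains the two lengths in Proposition~2. When a unit interval is cut into rows of width $m$, only the last row can be incomplete, so every stack has height $\lfloor1/m\rfloor$ or $\lceil1/m\rceil$.

The channel \eqref{eq_channel} is small, by a count familiar in survey sampling \cite{Pea2007}. If $q$ has $d$ nonzero entries, the nonempty intervals $I_x$ have $d+1$ endpoints, among which $0$ and $m$ are both zero modulo $m$. The set $S(z)$ can change only at the residue of an endpoint, so it takes at most $d$ values. The bound is therefore attained with no more outputs than the confusion matrix has nonzero entries.

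The MAP assumption enters the inequality only in identifying $e(y)$ with the decoder's probability of error. Some assumption on the decoder is unavoidable. If arbitrary decoders are allowed, the output $Y=(X,\hat{X})$ realizes any confusion matrix with $H(X|Y)=0$.

\end{document}
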